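\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\kl}{kl}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{On the atom at the top of Parisi measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Parisi measure of a mixed $p$-spin Ising model is predicted to have an atom at the largest point of its support. In the absence of external field, we prove that for every mixture this holds at all but finitely many temperatures. The exceptions cannot be removed: we construct polynomial mixtures whose Parisi measure has an interval in its support and no atom except at the origin. At any exceptional temperature, the mass near the top of the support vanishes like an even power of the distance, and every positive even exponent occurs. For even or generic mixtures it follows that the limiting Gibbs measure consists of pure states of positive weight outside a finite set of temperatures, and has no such states on that set. The main tool is an entropy inequality that compares the Parisi measures at two temperatures without any assumption on their supports.
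\end{abstract}

\section{Introduction and main results}\label{sec:intro}

In the Parisi solution of a mean field spin glass, the Gibbs measure at low temperature is a mixture of pure states, each carrying a positive fraction of the mass \cite{MPV}. Whether such states exist is decided by one number, the mass that the Parisi measure gives to the largest point of its support. This paper is about the positivity of that number.

Let us describe the model. A \emph{mixture} is a function $\xi(u)=\sum_{p\ge2}c_pu^p$, not identically zero, with $c_p\ge0$ and $\sum_p2^pc_p<\infty$. The Hamiltonian $H_N$ is the centered Gaussian process on $\Sigma_N=\{-1,+1\}^N$ with
\[
\e H_N(\sigma)H_N(\sigma')=N\xi(R(\sigma,\sigma')),\qquad R(\sigma,\sigma')=\frac1N\sum_{i=1}^N\sigma_i\sigma_i'.
\]
There is no external field anywhere in this paper. At inverse temperature $\beta>0$, the Gibbs measure is $G_N(\sigma)=Z_N^{-1}\exp\beta H_N(\sigma)$. The Parisi formula \cite{Tal06,Pan14} states that
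\[
\lim_{N\to\infty}\frac1N\e\log Z_N=\min_{\mu\in M[0,1]}\mathcal P_\beta(\mu),
\]
where $M[0,1]$ is the set of probability measures on $[0,1]$ and $\mathcal P_\beta$ is defined in \eqref{eq:functional}. The minimizer is unique \cite{AC2}. It is called the \emph{Parisi measure}. We denote it by $\mu_\beta$ and set $q_\beta=\max\supp\mu_\beta$.

Auffinger and Chen \cite{AC} drew three general predictions from the physics literature:
\begin{itemize}
\item[$(P1)$] $0\in\supp\mu_\beta$ for every $\beta$.
\item[$(P2)$] $\supp\mu_\beta$ contains an interval when $\beta$ is large.
\item[$(P3)$] $\mu_\beta(\{q_\beta\})>0$ for every $\beta$.
\end{itemize}
They proved $(P1)$. For progress on $(P2)$, see \cite{ACZ,Zhou1,Lop,Zhou2}. Prediction $(P3)$ is the hypothesis under which Talagrand \cite{Tal10} constructed pure states, and under which Auffinger and Jagannath \cite{AJ} proved the TAP equations inside them. It is immediate when $\mu_\beta$ has finite support, but otherwise it has been checked only in special models. Theorem 4 of \cite{AC} proves it for mixtures close to the Sherrington-Kirkpatrick (SK) model, in a bounded range of $\beta$. Lopatto \cite{Lop} proved it for the SK model at all temperatures; see also H.-B. Chen \cite{HBC}. Zhou \cite{Zhou2} determined the form of the support for the pure $p$-spin models, leaving open the masses at the ends of the interval.

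We settle $(P3)$ for general mixtures. Define the set of \emph{exceptional} inverse temperatures by
\[
\cE(\xi)=\{\beta>0:\ \mu_\beta(\{q_\beta\})=0\}.
\]
The prediction is that $\cE(\xi)$ is always empty. Our first result says that this is nearly true.

\begin{theorem}\label{thm:finite}
For every mixture $\xi$, the set $\cE(\xi)$ is finite.
\end{theorem}

No genericity or nondegeneracy is assumed, and the rest of the support may be arbitrary. The second result describes the top of the Parisi measure when the atom is missing.

\begin{theorem}\label{thm:shape}
Let $\beta\in\cE(\xi)$. Then $\supp\mu_\beta$ contains a nontrivial interval ending at $q_\beta$, and there are an integer $k\ge1$ and a constant $c>0$ such that
\[
\mu_\beta((u,1])\sim c\,(q_\beta-u)^{2k}\qquad\text{as }u\uparrow q_\beta.
\]
\end{theorem}

The third result shows that all of these behaviors occur. In particular, $(P3)$ is false as stated.

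\begin{theorem}\label{thm:example}
For every integer $k\ge1$ there is an even polynomial mixture whose Parisi measure at $\beta=1$ is
\[
\mu_1(du)=m\,\delta_0(du)+\rho(u)\,du,\qquad 0<m<1.
\]
Here $\rho$ is continuous, positive on an interval $(u_1,u_2)$ with $0<u_1<u_2<1$, zero elsewhere, and $\rho(u)\sim c\,(u_2-u)^{2k-1}$ as $u\uparrow u_2$ for some $c>0$. There is also a mixture with the same property and with $c_p>0$ for all $p\ge2$.
\end{theorem}

Let us translate these results to the Gibbs measure. A mixture is \emph{generic} if the constants and the monomials $u^p$ with $c_p>0$ span a dense subspace of $C[-1,1]$. Sample replicas $(\sigma^\ell)_{\ell\ge1}$ from $G_N$. If $\xi$ is generic \cite[Section 3.7]{Pan13} or even \cite[Theorem 1.2]{AL2}, the array $(|R(\sigma^\ell,\sigma^{\ell'})|)_{\ell<\ell'}$ converges in law to the overlap array of the Ruelle probability cascade $G_\infty$ associated with $\mu_\beta$. The atoms of $G_\infty$ are the pure states, taken up to a global spin flip when $\xi$ is even.

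\begin{corollary}\label{cor:states}
Let $\xi$ be even or generic.
\begin{itemize}
\item[$(i)$] For $\beta$ outside the finite set $\cE(\xi)$, the measure $G_\infty$ is a.s.\ purely atomic. Its weights are Poisson-Dirichlet with parameter $\mu_\beta([0,q_\beta))$, with a single atom when this parameter is zero.
\item[$(ii)$] For $\beta\in\cE(\xi)$, the measure $G_\infty$ a.s.\ has no atoms. Moreover, let $\eta_N\to0$ and let $A_N\subset\Sigma_N$ be random sets such that the pairs with $\bigl||R|-q_\beta\bigr|\le\eta_N$ carry at least half of the $G_N^{\otimes2}$-mass of $A_N^2$. Then $G_N(A_N)\to0$ in probability.
\end{itemize}
\end{corollary}

In particular, the theorems of \cite{Tal10,AJ} apply to every generic model without external field at all but finitely many temperatures. By Theorem \ref{thm:example}, their hypothesis does fail for some generic models. We do not bound the cardinality of $\cE(\xi)$, and we do not know whether Theorem \ref{thm:finite} holds with an external field.

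Here is the idea behind Theorem \ref{thm:finite}. At an exceptional temperature, the self-consistency function of \cite{AC} is tangent to the identity at $q_\beta$ to at least second order. We show that a change of temperature always destroys this tangency. The difficulty is that the whole Parisi measure responds to the change, and nothing is known about the shape of its support. We control this response by an entropy inequality (Proposition \ref{prop:two}), in which the unknown parts of the two measures contribute only terms of favorable sign. What remains is an inequality for one explicit function of a single magnetization. The closest earlier statement known to us is \cite[Proposition 3.4]{Zhou2}, which determines the direction in which stability is lost along the two-atom branch of the pure $p$-spin model.

Section \ref{sec:pde} contains the facts about the Parisi PDE that we need. Section \ref{sec:two} compares two temperatures, and Section \ref{sec:proofs} proves the results above. Section \ref{sec:sphere} treats the spherical model, where the analogous statements are elementary. The Appendix constructs a mixture used in the proof of Theorem \ref{thm:example}. The letter $K$ denotes constants that may change from line to line.

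\section{The Parisi PDE and its properties}\label{sec:pde}

It is convenient to absorb $\xi$ and $\beta$ into the time variable. Let $\nu$ be a probability measure on an interval $[0,L]$ and put $y(t)=\nu((t,\infty))$. Let $\Phi=\Phi_\nu$ solve
\begin{equation}\label{eq:pde}
\partial_t\Phi=-\tfrac12\bigl(\partial_x^2\Phi+(1-y(t))(\partial_x\Phi)^2\bigr),
\end{equation}
with $\Phi(x,t)=\log2\cosh x-t/2$ whenever $y(t)=0$. For a Brownian motion $W$, define
\[
dX_t=(1-y(t))\,\partial_x\Phi(X_t,t)\,dt+dW_t,\qquad X_0=0,
\]
and
\[
M_t=\partial_x\Phi(X_t,t),\qquad C_t=1-M_t^2,\qquad g_\nu(t)=\e M_t^2.
\]
If $P$ is a polynomial in finitely many variables, we call
\[
e_P(t)=\e P\bigl(\partial_x\Phi(X_t,t),\partial_x^2\Phi(X_t,t),\dots\bigr)
\]
a \emph{moment}. After a linear change of time, \eqref{eq:pde} is the Parisi PDE of an SK model. So the following is contained in \cite[Propositions 1--3, Lemma 2]{AC} and, in the diffusion form used here, in \cite[Section 2]{Lop}. For the use of It\^o's formula with general $\nu$, see \cite{JT1}.

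\begin{proposition}\label{prop:facts}
\begin{itemize}
\item[$(i)$] $\Phi$ is even in $x$, $|\partial_x\Phi|<1$ and $0<\partial_x^2\Phi\le1$. For $j\ge1$, $\partial_x^j\Phi$ is continuous and bounded in terms of $j$ and $L$. The process $M$ is a martingale.
\item[$(ii)$] Each moment is jointly continuous in $(\nu,t)\in M[0,L]\times[0,L]$, for the weak topology. There are linear maps $\mathsf A,\mathsf B$ on polynomials, independent of $\nu$, such that
\begin{equation}\label{eq:moments}
e_P(t_2)-e_P(t_1)=\int_{t_1}^{t_2}\bigl(e_{\mathsf AP}(t)+y(t)\,e_{\mathsf BP}(t)\bigr)dt.
\end{equation}
\item[$(iii)$] We have $g_\nu'(t)=\e\,\partial_x^2\Phi(X_t,t)^2$. There is a fixed polynomial $P_*$ such that the right derivative of $g_\nu'$ is
\begin{equation}\label{eq:gsecond}
g_\nu''=e_{P_*}+y\,b_\nu,\qquad b_\nu(t)=2\,\e\,\partial_x^2\Phi(X_t,t)^3>0.
\end{equation}
The left derivative is given by the same formula with $y(t-)$ in place of $y(t)$.
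\end{itemize}
\end{proposition}

When $y(t)=0$ we have $M_t=\tanh X_t$ and $C_t=\sech^2X_t$, and It\^o's formula gives
\begin{equation}\label{eq:top}
\frac{d}{dt}\e C_t^k=2k(k-1)\,\e C_t^k-k(2k-1)\,\e C_t^{k+1}.
\end{equation}

Given $\xi$, $\beta$ and $\mu\in M[0,1]$, let $\nu$ be the image of $\mu$ under $u\mapsto\beta^2\xi'(u)$. The Parisi functional is
\begin{equation}\label{eq:functional}
\mathcal P_\beta(\mu)=\Phi_\nu(0,0)+\frac{\beta^2}2\xi'(1)-\frac{\beta^2}2\int_0^1u\,\xi''(u)\,\mu([0,u])\,du.
\end{equation}
It is jointly continuous in $(\beta,\mu)$. By uniqueness of the minimizer, $\beta\mapsto\mu_\beta$ is weakly continuous. Define
\[
f(u)=g_\nu(\beta^2\xi'(u))-u,\qquad F(u)=\int_0^u\xi''(u')f(u')\,du'.
\]
Thus $f(u)+u$ is the self-consistency function $\Gamma_\mu(u)$ of \cite{AC}. The next statement combines the first variation criterion of \cite{WKC,JT2} with \cite[Theorems 1 and 5]{AC}.

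\begin{proposition}\label{prop:opt}
We have $\mu=\mu_\beta$ if and only if $F\le0$ on $[0,1]$ and $F=0$ on $\supp\mu$. In this case $f=0$ and $f'\le0$ on $\supp\mu$.
\end{proposition}

If $\mu([0,q])=1$, then $f$ is smooth on $[q,1]$, and its derivatives at $q$ are understood from the right. By \eqref{eq:top}, for $u\in[q,1]$ and $C=C_{\beta^2\xi'(u)}$,
\begin{equation}\label{eq:derivs}
f(u)=1-u-\e C,\qquad f'(u)=\beta^2\xi''(u)\,\e C^2-1,\qquad f^{(j)}(u)=\sum_{k=0}^{j+1}c_{jk}(\beta,u)\,\e C^k,
\end{equation}
where the $c_{jk}$ are smooth and do not depend on $\mu$.

We need three lemmas about the region above the support. The first is where the absence of a field is essential. The monotonicity behind it is used for the SK model in \cite[Section 4]{Lop} and \cite[Section 2]{HBC}.

\begin{lemma}\label{lem:mono}
Suppose that $y(t)=0$. Let $\kappa$ be even, continuous, of polynomial growth, and nondecreasing on $[0,\infty)$. Then for $k\ge1$,
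\[
\e\,C_t^k\kappa(X_t)\le\e C_t^k\cdot\frac{\int\kappa(x)\sech^{2k-1}x\,dx}{\int\sech^{2k-1}x\,dx}.
\]
In particular, $\e C_t^2\ge\frac12\e C_t$ and $\e C_t^3\ge\frac34\e C_t^2$.
\end{lemma}

\begin{proof}
The case $t=0$ is clear. Let $t>0$, and suppose first that $\nu$ has finite support $\{t_j\}$. Between consecutive atoms, $X$ is the Doob transform of Brownian motion by $\exp((1-y)\Phi)$. Hence the law of $(X_{t'})_{t'\le t}$ has density
\[
\exp\Bigl(\Phi(W_t,t)-\sum_j\nu(\{t_j\})\,\Phi(W_{t_j},t_j)\Bigr)
\]
with respect to Wiener measure. Since $\Phi$ is even and convex in $x$, Pr\'ekopa's theorem shows that $X_t$ has density $Q(x)\cosh x$ with $Q$ even and log-concave. So $Q$ is nonincreasing on $[0,\infty)$. The claim is now the correlation inequality for the oppositely monotone functions $Q$ and $\kappa$, under the weight $\sech^{2k-1}$.

For general $\nu$, approximate it by finitely supported measures on $[0,t]$. The moments of $\tanh X_t$ converge, so $X_t$ converges in law, and the inequality passes to the limit. The last two bounds follow by taking $\kappa=-\sech^2$.
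\end{proof}

\begin{lemma}\label{lem:flat}
Suppose that $\mu([0,q])=1$, $q<1$ and $\xi''(q)>0$. Then $f^{(j)}(q)\ne0$ for some $j\ge0$.
\end{lemma}

\begin{proof}
Put $T=\beta^2\xi'(q)$, and let $p$ be the inverse of $\beta^2\xi'$. It is analytic near $T$. After time $T$, the process $X$ is the Doob transform of Brownian motion by $e^{-t/2}\cosh x$. So, with $Z$ standard Gaussian,
\begin{equation}\label{eq:heat}
e^{s/2}\bigl(1-g_\nu(T+s)\bigr)=\e\,\psi(\sqrt s\,Z),\qquad\psi(x)=\e\bigl[\sech(X_T)\sech(X_T+x)\bigr].
\end{equation}
The function $\psi$ is even, and it is bounded and analytic in the strip $|\operatorname{Im}x|<1$. The right side of \eqref{eq:heat} is analytic for $s>0$, and its $j$-th derivative at $s=0$ is $2^{-j}\psi^{(2j)}(0)$.

Suppose that all derivatives of $f$ vanish at $q$. Then the numbers $2^{-j}\psi^{(2j)}(0)$ are also the derivatives at $0$ of the analytic function $e^{s/2}(1-p(T+s))$. Hence $|\psi^{(2j)}(0)|\le K^{j+1}j!$. The Taylor series of $\psi$ at $0$ therefore converges on $\R$, where it equals $\psi$, and the sum of the absolute values of its terms is at most $Ke^{Kx^2}$. For small $s$ we can integrate term by term in \eqref{eq:heat}, which gives $g_\nu(T+s)=p(T+s)$. Thus $f$ vanishes on an interval to the right of $q$. As $f$ is analytic on $(q,1)$, we get $f(1)=0$. This contradicts $g_\nu<1$.
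\end{proof}

\begin{lemma}\label{lem:necessary}
Let $\beta\in\cE(\xi)$ and $\mu=\mu_\beta$. Then $0<q_\beta<1$,
\[
F(q_\beta)=f(q_\beta)=f'(q_\beta)=f''(q_\beta)=0,
\]
and
\[
\frac1{\xi''(1)}\le\beta^2\le\max\Bigl(\frac{8\log2}{\xi(1)},\ \frac{2\xi'''(1)}{\xi(1)^2}\Bigr).
\]
\end{lemma}

\begin{proof}
Write $q=q_\beta$. Proposition \ref{prop:opt} gives $F(q)=f(q)=0$, so $q<1$. Since $q$ is not an atom, it is the limit of a strictly increasing sequence in the support, on which $f$ vanishes. By Rolle's theorem, $f'$ also vanishes on a sequence increasing to $q$. So $f'(q)=0$, and the left derivative of $f'$ at $q$ is zero. By Proposition \ref{prop:facts}$(iii)$, the right derivative is the same.

The equation $f'(q)=0$ and \eqref{eq:derivs} give $\beta^2\xi''(1)\ge1$. By \eqref{eq:top} and Lemma \ref{lem:mono},
\[
0=f''(q)=\beta^2\xi'''(q)\,\e C^2+\beta^4\xi''(q)^2\,\e(4C^2-6C^3)\le\beta^2\,\e C^2\Bigl(\xi'''(q)-\frac{\beta^2}2\xi''(q)^2\Bigr).
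\]
The bound on the internal energy in \cite[Section 4.3]{AC} reads
\[
\int\xi\,d\mu_\beta\ge\xi(1)-\beta^{-1}\sqrt{2\xi(1)\log2}.
\]
If $\beta^2\xi(1)\ge8\log2$, it gives $\xi''(q)\ge2\xi(q)\ge\xi(1)$, and then $\beta^2\le2\xi'''(1)/\xi(1)^2$.
\end{proof}

\section{Parisi measures at two temperatures}\label{sec:two}

Let $S(a)$ be the entropy of a $\pm1$ spin with mean $a$. Thus $S'(\tanh x)=-x$ and $S''(a)=-1/(1-a^2)$. The relative entropy of two spins with means $a$ and $b$ is
\[
\kl(a,b)=S(b)+S'(b)(a-b)-S(a)\ge0,
\]
and
\begin{equation}\label{eq:legendre}
\log2\cosh x=ax+S(a)+\kl(a,\tanh x).
\end{equation}
Let $\mathcal R$ be the linear span of $S$ and the even polynomials. For $r\in\mathcal R$ and a random variable $M$ with values in $(-1,1)$, put
\[
\cV(r,M)=\e\bigl[(1-M^2)\,r'(M)^2+r(M)^2\bigr].
\]
This is bounded by a constant depending only on $r$.

Fix $\xi$, two inverse temperatures $\beta_1,\beta_2$, and $v\in[0,1]$ with $v\ge\max(q_{\beta_1},q_{\beta_2})$. The index $i\in\{1,2\}$ refers to the objects of Section \ref{sec:pde} built from $\beta_i$ and $\mu_i=\mu_{\beta_i}$. Let $M^i$ be the magnetization at time $\beta_i^2\xi'(v)$, and set
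\[
\Delta(r)=\e\,r(M^2)-\e\,r(M^1),\qquad\varepsilon=\frac{\beta_2-\beta_1}{\beta_2+\beta_1}.
\]
In $M^1$ and $M^2$ the superscripts are indices. The following inequality is our main tool.

\begin{proposition}\label{prop:two}
For every $r\in\mathcal R$ there is a constant $K$, depending only on $r$, such that for $|\lambda|\le1/K$,
\begin{equation}\label{eq:two}
\varepsilon\Delta(S)-\lambda\Delta(r)\le\frac{\beta_1\beta_2}2\,\varepsilon\,\bigl(F_2(v)-F_1(v)\bigr)+\frac{\lambda^2}2\max_{i=1,2}\cV(r,M^i)+K|\lambda|^3.
\end{equation}
\end{proposition}

We will apply it to the function
\[
r_0(b)=S(b)+2(1-b^2)^2-2(1-b^2),
\]
for which the following estimate holds.

\begin{lemma}\label{lem:test}
If $y(t)=0$, then $\cV(r_0,M_t)\le16\,\e C_t^2-\frac12\e C_t$.
\end{lemma}

\begin{proof}
Let $b=\tanh x$ with $x\ge0$. Jensen's inequality gives
\[
0\le S(b)\le\log\bigl(1+\sqrt{1-b^2}\bigr)\le\sqrt{1-b^2}.
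\]
Also $0\le2b^2(1-b^2)\le\sqrt{1-b^2}$. As $r_0=S-2b^2(1-b^2)$, we get $r_0(b)^2\le1-b^2$.

Next we claim that $z:=-r_0'(b)=x+4b-8b^3$ satisfies $z^2\le4+x^2$. If $b^2\ge1/2$, then $z\le x$. Otherwise $x<0.9$ and $4b-8b^3<1.1$, so $z<2$. For the lower bound, if $x\le3/2$, then $b<0.91$ and $z\ge5b-8b^3>-2$. If $x\ge3/2$, then $z\ge x-4\ge-\sqrt{4+x^2}$. This proves the claim.

By symmetry both bounds hold for all $x$, so
\[
\cV(r_0,M_t)-16\,\e C_t^2\le\e\,C_t\kappa(X_t),\qquad\kappa(x)=5+x^2-16\sech^2x.
\]
Under the probability density $\pi^{-1}\sech x$, the means of $x^2$ and $\sech^2x$ are $\pi^2/4$ and $1/2$. So the mean of $\kappa$ is $\pi^2/4-3<-1/2$, and Lemma \ref{lem:mono} finishes the proof.
\end{proof}

The proof of Proposition \ref{prop:two} uses one pointwise estimate.

\begin{lemma}\label{lem:point}
For every $r\in\mathcal R$ there is $K$ such that for $|\lambda|\le1/K$ and $a,b\in(-1,1)$,
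\[
\lambda r(a)\le\kl(a,b)+\varphi(b),\qquad\varphi(b):=\lambda r(b)+\frac{\lambda^2}2(1-b^2)\,r'(b)^2+K|\lambda|^3.
\]
\end{lemma}

\begin{proof}
Choose $K_0$ with $|r''|\le-K_0S''$, and write $b=\tanh x$. Then $|r'(b)|\le K_0|x|$ and
\[
|r(a)-r(b)-r'(b)(a-b)|\le K_0\kl(a,b).
\]
Suppose that $K_0|\lambda|\le1/4$. Put $\theta=1-K_0|\lambda|$ and $z=\lambda r'(b)/\theta$, so that $|z|\le|x|/3$. Using \eqref{eq:legendre} at $x$ and at $x+z$,
\begin{align*}
\lambda r(a)-\lambda r(b)-\kl(a,b)&\le\theta\bigl(z(a-b)-\kl(a,b)\bigr)\\
&\le\theta\bigl(\log\cosh(x+z)-\log\cosh x-zb\bigr)\\
&\le\frac\theta2z^2e^{2|z|}\sech^2x=\frac{\lambda^2}2(1-b^2)\,r'(b)^2\,\frac{e^{2|z|}}\theta.
\end{align*}
Finally, $e^{2|z|}/\theta-1\le K|\lambda|(1+|x|)e^{2|x|/3}$, and $x^2(1+|x|)e^{2|x|/3}\sech^2x$ is bounded.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
We run each Parisi PDE with the optimal control of the other one. The cost of doing so is bounded above by optimality, and below by an entropy inequality.

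\smallskip
\emph{Step 1: a common clock.} Let $T=\xi'(v)$. For $0\le t\le T$, put
\[
\Phi^i(x,t)=\beta_i^{-1}\Phi_{\nu_i}(\beta_ix,\beta_i^2t)+\beta_iT/2,\qquad\gamma_i(t)=\beta_i\,\nu_i([0,\beta_i^2t])\le\beta_i.
\]
Then
\[
\partial_t\Phi^i=-\tfrac12\bigl(\partial_x^2\Phi^i+\gamma_i(\partial_x\Phi^i)^2\bigr),\qquad\Phi^i(x,T)=\beta_i^{-1}\log2\cosh\beta_ix.
\]
With the same Brownian motion $W$ for both indices, let
\[
dX^i_t=\gamma_i(t)\,\partial_x\Phi^i(X^i_t,t)\,dt+dW_t,\qquad X^i_0=0,\qquad M^i_t=\partial_x\Phi^i(X^i_t,t).
\]
By Brownian scaling, $(M^i_t)$ is a martingale, $M^i_T$ has the law of $M^i$, and $\bar g_i(t):=\e(M^i_t)^2$ equals $f_i(u)+u$ at $t=\xi'(u)$.

For $i,j\in\{1,2\}$, define
\[
Y_t=W_t+\int_0^t\gamma_i(t')M^j_{t'}\,dt',\qquad V_t=M^j_t-\partial_x\Phi^i(Y_t,t),\qquad B=\tanh\beta_iY_T,
\]
and
\[
D_{ij}=\frac1{\beta_i}\e\kl(M^j_T,B)+\frac12\e\int_0^T\gamma_iV_t^2\,dt.
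\]
Note that $D_{ii}=0$.

\smallskip
\emph{Step 2: the upper bound.} It\^o's formula gives
\[
\e\Phi^i(Y_T,T)=\Phi^i(0,0)+\frac12\int_0^T\gamma_i\,(\bar g_j-\e V_t^2)\,dt.
\]
On the left, use \eqref{eq:legendre} with $a=M^j_T$. The martingale property gives $\e Y_TM^j_T=\e W_TM^j_T+\int_0^T\gamma_i\bar g_j\,dt$. Hence
\begin{equation}\label{eq:rep}
\Phi^i(0,0)=\e W_TM^j_T+\frac12\int_0^T\gamma_i\bar g_j\,dt+\frac1{\beta_i}\e S(M^j_T)+D_{ij}.
\end{equation}
This is the stochastic control representation of \cite{AC2,JT1}, in the martingale form of Mourrat \cite{Mou}, with the remainder kept. Add the cases $(i,j)=(1,2),(2,1)$ and subtract the cases $(1,1),(2,2)$. This gives
\[
D_{12}+D_{21}=\frac12\int_0^T(\gamma_2-\gamma_1)(\bar g_2-\bar g_1)\,dt+\Bigl(\frac1{\beta_2}-\frac1{\beta_1}\Bigr)\Delta(S).
\]
Substitute $t=\xi'(u)$ and integrate by parts. The integral becomes
\[
(\beta_2-\beta_1)\bigl(F_2(v)-F_1(v)\bigr)-\int(F_2-F_1)\,d(\beta_2\mu_2-\beta_1\mu_1).
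\]
By Proposition \ref{prop:opt}, the last term, with its sign, equals $\beta_2\int F_1\,d\mu_2+\beta_1\int F_2\,d\mu_1\le0$. Therefore
\begin{equation}\label{eq:upper}
\frac{\beta_1\beta_2}{\beta_1+\beta_2}(D_{12}+D_{21})\le\frac{\beta_1\beta_2}2\,\varepsilon\,\bigl(F_2(v)-F_1(v)\bigr)-\varepsilon\Delta(S).
\end{equation}

\smallskip
\emph{Step 3: the lower bound.} The process $Y$ solves the equation of $X^i$ with the additional bounded drift $\gamma_iV$. By Girsanov's theorem, the relative entropy of the law of $B$ with respect to the law of $M^i_T$ is at most $\frac12\e\int_0^T\gamma_i^2V_t^2\,dt$. Apply Lemma \ref{lem:point}, then the entropy inequality, then $\gamma_i\le\beta_i$:
\[
\lambda\,\e\,r(M^j_T)\le\e\kl(M^j_T,B)+\e\varphi(B)\le\beta_iD_{ij}+\log\e\exp\varphi(M^i_T).
\]
Since $\varphi=O(\lambda)$ uniformly,
\[
\log\e\exp\varphi(M^i_T)\le\e\bigl[\exp\varphi(M^i_T)-1\bigr]\le\lambda\,\e\,r(M^i_T)+\frac{\lambda^2}2\cV(r,M^i)+K|\lambda|^3.
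\]
Use this with $(i,j)=(2,1)$, and again with $(i,j)=(1,2)$ and $-\lambda$ in place of $\lambda$. We obtain
\[
-\lambda\Delta(r)\le\min(\beta_2D_{21},\beta_1D_{12})+\frac{\lambda^2}2\max_i\cV(r,M^i)+K|\lambda|^3.
\]
The left side of \eqref{eq:upper} is a convex combination of $\beta_2D_{21}$ and $\beta_1D_{12}$. This proves \eqref{eq:two}.
\end{proof}

\section{Proofs of Theorems \ref{thm:finite}, \ref{thm:shape} and \ref{thm:example}}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:finite}}

Suppose that $\cE(\xi)$ is infinite. By Lemma \ref{lem:necessary}, there are $\beta_n\in\cE(\xi)$ and $\beta>0$ such that $\beta_n\to\beta$, $\beta_n\ne\beta$, and $q_n:=q_{\beta_n}$ converges to some $q$. Let $f_n,F_n$ and $f,F$ be the functions associated with $\mu_{\beta_n}$ and $\mu_\beta$. Since $\mu_{\beta_n}\to\mu_\beta$, we have $\mu_\beta([0,q])=1$. We do not claim that $q=q_\beta$.

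By \eqref{eq:derivs} and the continuity of moments,
\begin{equation}\label{eq:conv}
f_n^{(j)}(u_n)\to f^{(j)}(q)\qquad\text{whenever }u_n\ge q_n\text{ and }u_n\to q.
\end{equation}
Lemma \ref{lem:necessary} then gives $F(q)=f(q)=f'(q)=f''(q)=0$. In particular $q<1$ and $\xi''(q)>0$. By Lemma \ref{lem:flat}, $f$ vanishes at $q$ to a finite order $d\ge3$.

We apply Section \ref{sec:two} to the pair $(\beta,\beta_n)$, with $v=v_n:=\max(q,q_n)$. Write $\Delta_n$ and $\varepsilon_n\ne0$ for the resulting quantities, and put
\[
\omega_k(b)=(1-b^2)^k,\qquad A_n=|\varepsilon_n|+|\Delta_n(S)|+\sum_{k=1}^d|\Delta_n(\omega_k)|,\qquad\delta_n=|q_n-q|.
\]
By \eqref{eq:derivs},
\begin{equation}\label{eq:jets}
f_n^{(j)}(v_n)-f^{(j)}(v_n)=O(A_n),\qquad0\le j<d.
\end{equation}

\smallskip
\emph{Step 1: the lowest derivatives differ by less.} We claim that
\begin{equation}\label{eq:gain}
|F_n(v_n)-F(v_n)|+|f_n(v_n)-f(v_n)|+|f_n'(v_n)-f'(v_n)|=O(\delta_nA_n).
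\end{equation}
Suppose first that $q_n\ge q$. Then $F_n,f_n,f_n',f_n''$ vanish at $v_n=q_n$. So \eqref{eq:jets} gives $f''(q_n)=O(A_n)$, that is, $\delta_n^{d-2}=O(A_n)$. Hence $F(q_n)$, $f(q_n)$ and $f'(q_n)$ are $O(\delta_n^{d-1})=O(\delta_nA_n)$.

Suppose now that $q_n<q$, so that $v_n=q$. By \eqref{eq:jets}, $f_n^{(j)}(q)=O(A_n)$ for $j<d$. Taylor's formula at $q$ and \eqref{eq:conv} give, uniformly for $u\in[q_n,q]$,
\[
f_n''(u)=O(A_n)+\bigl(f^{(d)}(q)+o(1)\bigr)\frac{(u-q)^{d-2}}{(d-2)!}.
\]
Taking $u=q_n$ shows that $\delta_n^{d-2}=O(A_n)$. Thus $f_n''=O(A_n)$ on $[q_n,q]$. Integrating from $q_n$, where $F_n,f_n,f_n'$ vanish, proves \eqref{eq:gain}.

\smallskip
\emph{Step 2: $A_n=O(|\varepsilon_n|)$.} Let $r\in\{S,\omega_1,\dots,\omega_d\}$. Apply \eqref{eq:two} with $\lambda=-c\Delta_n(r)$, where $c>0$ is a small constant. By \eqref{eq:gain},
\[
c\,\Delta_n(r)^2\le K|\varepsilon_n|A_n+Kc^2\Delta_n(r)^2.
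\]
For small $c$, this gives $\Delta_n(r)^2\le K|\varepsilon_n|A_n$. Summing over $r$ yields $A_n^2\le K|\varepsilon_n|A_n$.

\smallskip
\emph{Step 3: the contradiction.} By Step 2, the left side of \eqref{eq:gain} is $o(\varepsilon_n)$. Let $\kappa_2$ be the value of $\e C^2$ for $\mu_\beta$ at the overlap $q$. The corresponding value of $\e C$ is $1-q$. The formulas for $f$ and $f'$ in \eqref{eq:derivs}, together with $\beta^2/\beta_n^2=1-4\varepsilon_n+O(\varepsilon_n^2)$, give
\[
\Delta_n(\omega_1)=o(\varepsilon_n),\qquad\Delta_n(\omega_2)=-4\kappa_2\varepsilon_n+o(\varepsilon_n).
\]
Now apply \eqref{eq:two} with $r=r_0=S+2\omega_2-2\omega_1$ and $\lambda=\varepsilon_n$. The unknown quantity $\Delta_n(S)$ cancels, and the left side equals $8\kappa_2\varepsilon_n^2+o(\varepsilon_n^2)$. By Lemma \ref{lem:test} and the continuity of moments, the right side is at most
\[
\frac{\varepsilon_n^2}2\Bigl(16\kappa_2-\frac{1-q}2\Bigr)+o(\varepsilon_n^2).
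\]
Dividing by $\varepsilon_n^2$ and letting $n\to\infty$ gives $1-q\le0$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:shape}}

We work in the time variable of Section \ref{sec:pde}. Let $p$ be the inverse of $\beta^2\xi'$, let $T=\beta^2\xi'(q_\beta)>0$, and put $\bar f=g_\nu-p=f\circ p$. By Lemmas \ref{lem:flat} and \ref{lem:necessary}, $\bar f$ vanishes at $T$ from the right to a finite order $d\ge3$. Since $F\le0=F(q_\beta)$, we have $\bar f^{(d)}(T+)=-c$ with $c>0$.

Let $t<T$ and $s=T-t$. Note that $y(t)>0$ and $y(t)\to0$ as $t\uparrow T$. Since $y$ is nonincreasing, iterating \eqref{eq:moments} gives, for every $P$ and $n$,
\[
e_P(t)=\sum_{j<n}e_{\mathsf A^jP}(T)\frac{(t-T)^j}{j!}+O\bigl(s^n+s\,y(t)\bigr).
\]
The coefficients $e_{\mathsf A^jP}(T)$ are the right derivatives of $e_P$ at $T$. So \eqref{eq:gsecond} gives
\begin{equation}\label{eq:left2}
\bar f''(t)=-c\,\frac{(t-T)^{d-2}}{(d-2)!}+O(s^{d-1})+\bigl(b_\nu(T)+o(1)\bigr)y(t).
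\end{equation}
On a gap of the support, $y$ is constant and $\bar f$ is smooth. There the same argument gives
\begin{equation}\label{eq:left3}
\bar f'''(t)=-c\,\frac{(t-T)^{d-3}}{(d-3)!}+O\bigl(s^{d-2}+y(t)\bigr).
\end{equation}
Along any sequence $t\uparrow T$ with $\bar f''(t)=0$, equation \eqref{eq:left2} forces $d$ to be even and
\begin{equation}\label{eq:y}
y(t)\sim\frac{c\,s^{d-2}}{b_\nu(T)\,(d-2)!}.
\end{equation}

Suppose that gaps of $\supp\nu$ accumulate at $T$. We use the endpoint conditions as in \cite{Zhou1,Lop}. At both ends of a gap, $\bar f=0$ and $\bar f'\le0$. So $\bar f'$ has mean zero on the gap and attains its maximum at an interior point, where $\bar f''=0$ and $\bar f'''\le0$. Along these points $d$ is even and \eqref{eq:y} holds. But then \eqref{eq:left3} gives $\bar f'''>0$ close to $T$, a contradiction.

As $T$ is not isolated in $\supp\nu$, the support therefore contains an interval ending at $T$. On it $\bar f\equiv0$, so $d$ is even and \eqref{eq:y} holds as $t\uparrow T$. Since $\xi''(q_\beta)>0$, the theorem follows with $2k=d-2$. \qed

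\subsection{Proof of Theorem \ref{thm:example}}

Throughout, $\beta=1$ and $n=2k+4$. We start from a model with Parisi measure $\delta_0$ whose function $F$ has a zero of order $n$ at a positive overlap. We then open this zero into an interval.

Let $g_0=g_{\delta_0}$, which is an increasing bijection from $[0,\infty)$ to $[0,1)$, and let $I(u)=\int_0^ug_0^{-1}$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:contact}
For every even $n\ge6$ there are $u_0\in(0,1)$ and an even polynomial mixture $\xi_0$, with $\xi_0''(0)=0$ and at least $n$ nonzero coefficients, such that $I-\xi_0$ is positive on $(0,1]\setminus\{u_0\}$ and vanishes at $u_0$ to order exactly $n$.
\end{lemma}

Let $p_0$ be the inverse of $\xi_0'$, let $\tau=\xi_0'(u_0)=g_0^{-1}(u_0)$, and put $\bar F_0(t)=\int_0^t(g_0-p_0)$ for $0\le t\le\xi_0'(1)$. We have
\[
\int_0^tg_0=tg_0(t)-I(g_0(t)),\qquad\int_0^tp_0=\max_{0\le u\le1}\bigl(tu-\xi_0(u)\bigr).
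\]
Hence $\bar F_0(t)\le(\xi_0-I)(g_0(t))<0$ for $t\notin\{0,\tau\}$, and $\bar F_0(\tau)=0$. The functions $\xi_0'$ and $I'$ agree at $u_0$ to order exactly $n-1$, and so do their inverses at $\tau$. Thus $\bar F_0$ vanishes at $\tau$ to order exactly $n$, and
\[
w_0:=-\bar F_0^{(n)}(\tau)/b_{\delta_0}(\tau)>0.
\]

\smallskip
\emph{Step 1: candidate measures.} Let $\delta>0$ be small and $J=[t_1,t_2]=[\tau-\delta,\tau+\delta]$. Let $\mathcal K$ be the set of $w\in C(J)$ with $|w-w_0|\le w_0/2$. For $w\in\mathcal K$, define $y$ on $J$ by
\[
y^{(2k+1)}=w,\qquad y'(t_1)=0,\qquad y(t_2)=y'(t_2)=\dots=y^{(2k-1)}(t_2)=0.
\]
By the error formula for Hermite interpolation, for each $t\in J$ there is $\zeta\in J$ with
\begin{equation}\label{eq:hermite}
y'(t)=\frac{w(\zeta)}{(2k)!}\,(t-t_1)(t-t_2)^{2k-1}.
\end{equation}
So $y'<0$ inside $J$, and $y^{(2k)}(t_2)>0$. By Rolle's theorem, each $y^{(j)}$ with $j\le2k$ has a zero in $J$. Hence
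\begin{equation}\label{eq:size}
\|y^{(j)}\|_\infty\le(2\delta)^{2k+1-j}\|w\|_\infty,\qquad0\le j\le2k+1.
\end{equation}
Extend $y$ by $y(t_1)$ on $[0,t_1]$ and by $0$ after $t_2$. It is the tail of the probability measure
\[
\nu_w=(1-y(t_1))\,\delta_0-y'(t)\,dt.
\]

Write $g$ and $b$ for $g_{\nu_w}$ and $b_{\nu_w}$. On each of the three intervals cut out by $t_1$ and $t_2$, we can differentiate \eqref{eq:gsecond} using \eqref{eq:moments}. This gives
\begin{equation}\label{eq:high}
g^{(j+2)}=b\,y^{(j)}+\Theta_j,\qquad0\le j\le2k+1.
\end{equation}
Here $\Theta_j$ is $e_{\mathsf A^jP_*}$ plus a finite sum of terms, each a moment times a nonconstant monomial in $y,\dots,y^{(j-1)}$. As $\delta\to0$, we have $\nu_w\to\delta_0$, and therefore $b\to b_{\delta_0}$ and $\Theta_j\to g_0^{(j+2)}$. These limits, and those below, are uniform in $w\in\mathcal K$ and in bounded $t$. In particular $g^{(j)}\to g_0^{(j)}$ for $j\le n-2$, and also for $j=n-1$ outside $J$.

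\smallskip
\emph{Step 2: candidate mixtures.} Let $\tilde\xi$ be either $0$ or $\sum_{p\ge2}4^{-p}u^p$. The two choices give the two assertions of the theorem. Choose $n$ degrees $d_1,\dots,d_n$ present in $\xi_0$. For small $\theta\in\R^n$,
\[
\xi_\theta(u)=\xi_0(u)+\sum_{i=1}^n\theta_iu^{d_i}+\delta\tilde\xi(u)
\]
is a mixture. Let $p_\theta$ be the inverse of $\xi_\theta'$, and put
\[
\bar F(t)=\int_0^t(g-p_\theta).
\]
At $\theta=0$, $\delta=0$, the derivative of $\int_0^tp_\theta=\max_u(tu-\xi_\theta(u))$ in $\theta_i$ is $-p_0(t)^{d_i}$. A nontrivial combination of $n$ distinct monomials has no positive zero of multiplicity $n$. So the map that sends $\theta$ to the derivatives of orders $0,\dots,n-1$ of $\int_0^tp_\theta$ at $\tau$ has an invertible Jacobian there. The same derivatives of $\int_0^tg$ converge to those of $\int_0^tp_0$, by Step 1 and because $\bar F_0$ vanishes to order $n$. By the implicit function theorem, for small $\delta$ there is $\theta=\theta(w)$, continuous in $w$ and tending to $0$ with $\delta$, such that
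\begin{equation}\label{eq:match}
\bar F(\tau)=\bar F'(\tau)=\dots=\bar F^{(n-1)}(\tau)=0.
\end{equation}

\smallskip
\emph{Step 3: a fixed point.} On $J$, define
\[
\Psi(w)=\bigl(p_{\theta(w)}^{(n-1)}-\Theta_{2k+1}\bigr)/b.
\]
As $\delta\to0$, we have $\|\Psi(w)-w_0\|_\infty\to0$ uniformly in $w$. So $\Psi$ maps $\mathcal K$ to itself for small $\delta$. It is continuous by Proposition \ref{prop:facts}$(ii)$. Its image is uniformly Lipschitz, by \eqref{eq:moments} and \eqref{eq:size}. Schauder's theorem gives a fixed point $w$, and $w=w_0+o(1)$. For this $w$, equation \eqref{eq:high} shows that $\bar F^{(n)}=0$ on $J$. By \eqref{eq:match}, $\bar F\equiv0$ on $J$.

\smallskip
\emph{Step 4: optimality.} Let $\xi=\xi_{\theta(w)}$, and let $\mu$ be the image of $\nu_w$ under $p_{\theta(w)}$. By \eqref{eq:hermite}, $\mu$ has the form stated in the theorem. Its function $F$ is $\bar F\circ\xi'$, which vanishes on $\supp\mu$. By Proposition \ref{prop:opt}, it remains to show that $F\le0$ for small $\delta$.

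Since $\bar F_0^{(n)}(\tau)<0$, there is a neighborhood $U$ of $\tau$, independent of $\delta$, such that $\bar F^{(n)}<0$ on $U\setminus J$. We expand $\bar F$ outward from the ends of $J$. The function $\bar F$ is $C^3$, so its derivatives of order at most $3$ vanish at $t_1$ and $t_2$. For the higher ones, compare \eqref{eq:high} on the two sides of $t_i$. For $1\le j\le2k$, the derivative $\bar F^{(j+3)}(t_i)$ taken from outside $J$ equals
\begin{equation}\label{eq:jump}
-b(t_i)\,y^{(j)}(t_i)+O\Bigl(\sum_{1\le l<j}|y^{(l)}(t_i)|\Bigr),
\end{equation}
where the derivatives of $y$ are taken from inside $J$.

At $t_2$, the quantity \eqref{eq:jump} is zero for $j<2k$ and negative for $j=2k$. At $t_1$, it is zero for $j=1$. For $2\le j\le2k$, we compute $y^{(j)}(t_1)$ from \eqref{eq:hermite} when $w\equiv w_0$, and bound the contribution of $w-w_0$ by \eqref{eq:size}, which holds for any continuous $w$. This gives
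\[
y^{(j)}(t_1)=(-1)^{j+1}(a_j+o(1))\,\delta^{2k+1-j}
\]
with constants $a_j>0$. The error term in \eqref{eq:jump} is $O(\delta^{2k+2-j})$, so \eqref{eq:jump} has the sign $(-1)^j$. Thus every term in the Taylor expansion of $\bar F$ to order $n-1$ is nonpositive, both to the right of $t_2$ and to the left of $t_1$. The remainders are negative because $n$ is even. Hence $\bar F\le0$ on $U$, and $F\le0$ on a fixed neighborhood of $u_0$.

On a fixed neighborhood of $0$ we have $\xi''<1$. Since $g(0)=0$ and $g'\le1$, this gives $f(u)\le\xi'(u)-u\le0$ there, so $F\le0$. On the remaining compact subset of $[0,1]$, $F$ converges uniformly to the strictly negative function $\bar F_0\circ\xi_0'$. This completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:states}}

The cascade $G_\infty$ lives on a sphere of squared radius $q_\beta$. It is purely atomic, with the stated weights, if $\mu_\beta(\{q_\beta\})>0$, and it has no atoms otherwise \cite[Chapter 2]{Pan13}. Together with Theorem \ref{thm:finite}, this gives $(i)$ and the first part of $(ii)$. For the second part, fix $\eta>0$. Then
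\[
\limsup_{N\to\infty}\e\,G_N(A_N)^2\le2\limsup_{N\to\infty}\e\,G_N^{\otimes2}\bigl(|R|\ge q_\beta-\eta\bigr)\le2\mu_\beta([q_\beta-\eta,1]).
\]
The right side tends to zero with $\eta$. \qed

\section{The spherical case}\label{sec:sphere}

For spherical spins the optimality condition is explicit, and the phenomena above can be seen by hand. For a probability measure $\mu$ with $\max\supp\mu<1$, put
\[
\hat x(u)=\int_u^1\mu([0,u'])\,du',
\]
and define $F^s$ on $[0,1)$ by
\[
(F^s)''=\beta^2\xi''-\hat x^{-2},\qquad F^s(0)=(F^s)'(0)=0.
\]
By \cite[Proposition 2.1]{Tal06s}, $\mu$ is the Parisi measure of the spherical model if and only if it is supported on the set where $F^s$ is maximal.

\begin{proposition}\label{prop:sphere}
If the spherical Parisi measure has no atom at the top of its support, then $\beta^{-2}$ is a critical value of $\chi(u)=(1-u)^2\xi''(u)$ on $(0,1)$. For each $\xi$, there are finitely many such $\beta$.
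\end{proposition}

\begin{proof}
Let $q$ be the top of the support. As in Lemma \ref{lem:necessary}, Rolle's theorem shows that $\beta^2\xi''\hat x^2-1$ vanishes on a sequence increasing to $q$. Without an atom at $q$, the function $\hat x$ is differentiable there and tangent to $1-u$. Hence $\beta^2\chi(q)=1$ and $\chi'(q)=0$. The function $\chi$ is nonconstant and analytic near $[0,1]$, so it has finitely many critical points there.
\end{proof}

\begin{example}[a $(2+4)$-spin spherical model]
Take $\beta=1$ and $\xi(u)=\frac{16}{27}u^2+\frac{64}{81}u^4$. Then $\xi''(u)=\frac{32}{27}(1+8u^2)$ and
\[
\chi(1/4)=1,\qquad\chi'(u)=-\tfrac{64}{27}(1-u)(1-4u)^2.
\]
The probability measure
\[
\mu(du)=3\sqrt6\,\frac{1-16u^2}{(1+8u^2)^{5/2}}\,du,\qquad0\le u\le\tfrac14,
\]
has $\hat x=(\xi'')^{-1/2}$ on $[0,1/4]$ and $\hat x=1-u$ on $[1/4,1]$. So $F^s=0$ on $[0,1/4]$. Beyond $1/4$ we have $\chi\le1$, hence $F^s\le0$. Thus $\mu$ is the Parisi measure, and it has no atoms at all. This is a boundary case of the phase described by Crisanti and Leuzzi \cite{CL} and in \cite[Example 4]{AC}.
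\end{example}

For Ising spins, the analogue of $\chi$ depends on the whole Parisi measure. Proposition \ref{prop:two} is what controls this dependence.

\section*{Appendix}

This appendix proves Lemma \ref{lem:contact}. We use interactions of very high degree to act near overlap one, as Aronow and Lopatto \cite{AL1} do to create a new atom. Here several such interactions act on the same scale, with degrees and weights given by Gauss quadrature.

\begin{proof}[Proof of Lemma \ref{lem:contact}]
\emph{The function $I$.} For $\nu=\delta_0$ we have $1-g_0=\e C$ and $g_0'=\e C^2$. By Lemma \ref{lem:mono},
\begin{equation}\label{eq:I}
\frac1{1-u}\le I''(u)\le\frac2{1-u}.
\end{equation}
In particular $I(u)\ge u^2/2$ and $I(1)<\infty$. By \eqref{eq:heat} and the Fourier transform of $\sech$,
\[
1-g_0(t)=\frac12\int_\R e^{-t(1+x^2)/2}\sech(\pi x/2)\,dx.
\]
Let $\tau\to\infty$, and put $u_0=g_0(\tau)$ and $\eta=1-u_0\le e^{-\tau/2}$. The integral at $t=\tau$ concentrates at $x=0$. So $(1-g_0(\tau+s))/\eta\to e^{-s/2}$ with all derivatives, locally uniformly in $s\in\R$. Passing to inverse functions,
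\begin{equation}\label{eq:scaling}
\eta\,I''(1-\eta z)\to2/z
\end{equation}
with all derivatives, locally uniformly in $z\in(0,\infty)$.

\smallskip
\emph{The limiting mixture.} Write $n=2\ell+2$. Apply the $\ell$-point Gauss-Laguerre rule to
\[
\frac1z=\int_0^\infty e^{-\lambda(z-1)}e^{-\lambda}\,d\lambda,\qquad z>0.
\]
The result is a sum $G_\ell(z)$ of $\ell$ decaying exponentials with positive weights. The $2\ell$-th derivative of $\lambda\mapsto e^{-\lambda(z-1)}$ is positive for $z\ne1$, so $G_\ell(z)<1/z$ for $z\ne1$. The rule is exact for polynomials of degree less than $2\ell$, but not for degree $2\ell$. So $1/z-G_\ell$ vanishes at $1$ to order exactly $2\ell$. Consecutive Laguerre polynomials have no common zero. Therefore
\[
G(z):=G_\ell(z)+G_{\ell+1}(z)=\sum_{j=1}^{n-1}\alpha_j\lambda_j^2e^{-\lambda_jz}
\]
with $\alpha_j>0$ and distinct $\lambda_j>0$. The function $2/z-G(z)$ is positive for $z\ne1$ and vanishes at $1$ to order exactly $n-2$.

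\smallskip
\emph{The mixture $\xi_0$.} Let $m_1$, $m_2$ and $n_j$ be even integers nearest to $\tau/(2I(1))$, $3\tau/(2I(1))$ and $\lambda_j/\eta$. We look for
\[
\xi_0(u)=a_1u^{m_1}+a_2u^{m_2}+\eta\sum_{j=1}^{n-1}\alpha_j'u^{n_j}.
\]
Fix $\alpha_{n-1}'=\alpha_{n-1}$, and determine the other $n$ coefficients from the linear equations
\[
\xi_0^{(i)}(u_0)=I^{(i)}(u_0),\qquad0\le i<n.
\]
Divide the equation with $i=1$ by $\tau=I'(u_0)$, and multiply those with $i\ge2$ by $\eta^{i-1}$. By \eqref{eq:scaling}, as $\tau\to\infty$ the system converges to
\[
a_1+a_2=I(1),\qquad a_1+3a_2=2I(1),\qquad\sum_j\alpha_j'\lambda_j^ie^{-\lambda_j}=2(i-2)!\quad(2\le i<n).
\]
The last block is of Vandermonde type. So the limiting system is invertible, and its solution is $a_1=a_2=I(1)/2$, $\alpha_j'=\alpha_j$. For large $\tau$ the original system therefore has a solution converging to this one. Then $\xi_0$ is an even mixture with $n+1$ positive coefficients and $\xi_0''(0)=0$.

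\smallskip
\emph{Comparison near $1$.} Write $u=1-\eta z\in[0,1)$. For a constant $K_1$ independent of $\tau$,
\[
(1-u)\,\xi_0''(u)\le K_1\tau^2(1-u)+K_1ze^{-z/K_1}.
\]
Choose $Z>1$ so that the last term is less than $1/2$ for $z\notin[1/Z,Z]$, and put $u_*=1-1/(2K_1\tau^2)$. By \eqref{eq:I}, we have $\xi_0''(u)<I''(u)$ when $u\ge u_*$ and $z\notin[1/Z,Z]$.

On $[1/Z,Z]$, the function $\eta\,(I-\xi_0)''(1-\eta z)$ converges to $2/z-G(z)$ with all derivatives. It vanishes at $z=1$ to order at least $n-2$. So for large $\tau$ the order is exactly $n-2$, and the function is positive at the other points of $[1/Z,Z]$. Thus $I-\xi_0$ is strictly convex on $[u_*,1]$ and vanishes at $u_0\in(u_*,1)$ to order exactly $n$. It is therefore positive on $[u_*,1]\setminus\{u_0\}$.

\smallskip
\emph{Comparison away from $1$.} In particular $\xi_0(1)<I(1)$, so $\xi_0(u)\le I(1)u^{m_1}$. For $0<u\le1/2$ and large $\tau$, this is less than $u^2/2\le I(u)$. For $1/2\le u\le u_*$, we use $I(u)\ge1/8$ and \eqref{eq:I} to get
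\[
\log\frac{I(1)}{I(u)}\le8\bigl(I(1)-I(u)\bigr)\le16(1-u)\Bigl(1+\log\frac1{1-u}\Bigr)\le K(1-u)\log\tau.
\]
Since $m_1$ is of order $\tau$, the right side is less than $m_1(1-u)\le-m_1\log u$. Hence $\xi_0(u)\le I(1)u^{m_1}<I(u)$.
\end{proof}

\end{document}
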